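# Locally uniform estimation of the minimum C-divergence parameter in discrete models: an exact tail condition for analytic generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known limit theorem for the minimum C-divergence estimator under discrete models needs a square-root summability condition, which excludes many heavy-tailed distributions. We find its exact replacement, for divergences with an analytic generator of power growth and for models whose score satisfies an exponential moment condition. Under the new condition, a bias-corrected local estimator has the usual sandwich normal limit, locally uniformly. The model may be misspecified, but the estimator needs to know the order of magnitude of the true tail. Under additional non-degeneracy and entropy assumptions, no estimator has this locally uniform limit when the condition fails. We also determine the local minimax rate, up to a constant factor in the sample size and an arbitrarily small change of neighborhood. For model and true tails of order $x^{-1/\rho}$, with a bounded or logarithmic score, the known range $\rho<1/2+\alpha$ extends exactly to $\rho<k(1+2\alpha)/(2k-1)$ when the residual adjustment function is a polynomial of degree $k\ge2$. It extends exactly to $\rho\le1/2+\alpha$ when that function is not a polynomial.

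**Keywords** C-divergence · Heavy tails · Local minimax rate · Polynomial approximation

## 1 Introduction

Minimum divergence methods attach a parameter to every distribution, including those outside the model. This best-fitting parameter $\theta^g$ indexes the model element closest to the true density $g$. For discrete data it is usually estimated by putting the relative frequencies in place of $g$.

When the support is infinite, some relative frequencies are poor estimates at every sample size. The asymptotic theory controls these cells by assuming that a series involving $g^{1/2}$ converges. Such a condition appears in Simpson (1987) for the Hellinger distance, in Lindsay (1994) for disparities, and in Ghosh (2015) for S-divergences. See also Kuchibhotla and Basu (2017) for a general treatment of disparities. Maji et al. (2019, Theorem 4) obtain the limit $N_p(0,J^{-1}VJ^{-1})$ for the C-divergence family. Their Assumption (A5) requires, in particular,

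$$\sum_x g^{1/2}(x)f_\theta^\alpha(x)|u_\theta(x)|<\infty, \tag{1}$$

where $f_\theta$ is the model density, $u_\theta$ its score and $\alpha$ the tuning parameter. The recent theory of Roy et al. (2026) for generalized alpha-beta divergences retains a condition of this type, their (DA2).

In this paper we ask when that limit can be attained by any estimator. We assume an analytic generator of power growth and an exponential moment condition on the score. We define an explicit tail index $\Omega_I(n)$, where the interval $I$ bounds the ratio of the true density to a known reference, and prove the following.

1. If $\sqrt n\,\Omega_I(n)\to0$, a corrected local estimator has the limit $N_p(0,J^{-1}VJ^{-1})$, at $g$ and uniformly near $g$. Condition (1) is not needed.
2. Under additional non-degeneracy and entropy assumptions, this condition is necessary for any estimator to have that locally uniform limit.
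3. Under the same assumptions, the best locally uniform rate is $n^{-1/2}+\Omega_I(n)$, up to a constant factor in $n$.

The positive statements hold on any interval strictly inside $I$, and the negative ones on any interval strictly containing it. We evaluate the index for power tails. For example, under the zeta model at exponent 2, no consistent root of the minimum Hellinger equation is $\sqrt n$-consistent, whereas the corrected estimator is asymptotically normal and efficient.

Our methods have the following sources. Unbiased estimation of an approximating polynomial, with a lower bound from moment-matching priors, was developed by Lepski et al. (1999) and Cai and Low (2011). Jiao et al. (2015) and Wu and Yang (2016) applied it to discrete distributions. The closest results are those of Han et al. (2016), Bu et al. (2018) and Fukuchi and Sakuma (2018), who give worst-case rates for divergences and additive functionals on large finite alphabets. Mesner (2025) studies efficient entropy estimation on infinite alphabets. Higher-order U-statistics and comparisons of two mixtures are used by Robins et al. (2009, 2017), and Ritov and Bickel (1990) showed that information bounds can be unattainable. The contribution here is an explicit attainability criterion at each fixed distribution of infinite support, for the implicitly defined parameter $\theta^g$.

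Section 2 collects background, and Sect. 3 defines the index and the estimator. Section 4 states the main results, Sect. 5 treats power tails, and Sect. 6 concludes. The longer proofs are in the Appendix.

Throughout, densities are probability mass functions on a countably infinite set $\chi$, and $\theta\in\mathbb R^p$. The observations $X_1,\dots,X_n$ are i.i.d., with cell counts $n_x$ and relative frequencies $d_n(x)=n_x/n$. The true density $g$ is positive. We write $\theta_0=\theta^g$, $f=f_{\theta_0}$ and $u=u_{\theta_0}$, and often omit the argument $x$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $x$, $\theta$ or the polynomial degree.

## 2 Background

### 2.1 The C-divergence family

For $\alpha\ge0$ and a disparity generating function $N$, the C-divergence is $C(\nu,f_\theta)=\sum N(\nu/f_\theta-1)f_\theta^{1+\alpha}$. Its negative gradient in $\theta$ is

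$$\Psi(\theta,\nu)=\sum_x\kappa(\nu/f_\theta)\,f_\theta^{1+\alpha}u_\theta,\qquad \kappa(r)=rN'(r-1)-(1+\alpha)N(r-1).$$

Thus $\kappa(r)=K(r-1)$, where $K$ is the residual adjustment function of Maji et al. (2019), and $\kappa(1)=0$. The minimum C-divergence estimator (MCDE) solves $\Psi(\theta,d_n)=0$. The matrices in its limit law are

$$J=-\nabla_\theta\Psi(\theta_0,g),\qquad V=\operatorname{Var}_g\psi(X),\qquad\text{where }\psi=\kappa'(g/f)f^\alpha u .$$

For the generalized power divergence $\mathrm{GPD}_{\alpha,\lambda}$ one has $\kappa'(r)=r^\lambda-\alpha(r^\lambda-1)/\lambda$. So $\kappa$ is affine when $\lambda=\alpha$, which gives the density power divergence. It is a polynomial of degree $1+\lambda$ when $\lambda\ne\alpha$ is a positive integer. For S-divergences, $\kappa(r)$ is proportional to $(r^A-1)/A$ for a constant $A$.

### 2.2 Polynomial approximation

Let $E_j(F;I)$ be the error of best uniform approximation of $F$ on a compact interval $I$ by polynomials of degree at most $j$. We use three classical facts; see Timan (1963) for the first two and Lepski et al. (1999) or Wu and Yang (2016) for the third.

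- **(P1)** If $F$ is holomorphic and bounded by 1 inside an ellipse with foci at the ends of $I$, then $E_{j-1}(F;I)\lesssim q^j$ for $j\ge1$. The constant and $q\in(0,1)$ depend only on the ellipse.
- **(P2)** For each $a>1$ there is $\varrho>0$ such that every polynomial $Q$ of degree at most $j$ satisfies $|Q^{(i)}(r)|/i!\le a^j\varrho^{-i}\sup_I|Q|$ for $r\in I$ and $i\ge0$. This is Bernstein's growth inequality combined with Cauchy's estimate.
- **(P3)** For continuous $F$ and $j\ge1$, there are probability measures $\mu^\pm$ on $I$ with equal moments up to order $j-1$ and $\int F\,d(\mu^+-\mu^-)=2E_{j-1}(F;I)$.

## 3 A corrected minimum C-divergence estimator

### 3.1 Formulation

**Assumptions**

- **(C1)** The function $\kappa$ extends holomorphically to a sector $\{z\ne0:|\arg z|<\vartheta\}$, on which $|\kappa'(z)|\lesssim|z|^{L_1}+|z|^{L_2}$ for some real $L_1,L_2$.
- **(C2)** Near $\theta_0$, $f_\theta(x)$ is positive and twice continuously differentiable, with $|u_\theta|\le U$ and $\|\nabla u_\theta\|\le U^2$ for a function $U(x)\ge1$. Moreover $\sum Ge^{2\eta U}<\infty$ for some $\eta>0$, where
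$$M=f^\alpha\{(g/f)^{L_1}+(g/f)^{L_2}\},\qquad G=g(1+M^2)+f^{1+\alpha}|\kappa(g/f)|.$$
- **(C3)** $\Psi(\theta_0,g)=0$, and $J$ and $V$ are positive definite.
- **(C4)** $|u|\gtrsim U$ outside a finite set, and $\sum g(1+M^2)U^2\log(1/g)<\infty$.

Assumption (C4) is needed only for the lower bounds. Assumption (C1) holds for all generalized power divergences, all S-divergences and all polynomial generators. When $g\asymp f$, the summability in (C2) just says that $U$ has an exponential moment. In that case (C2) and (C4) hold for the Poisson and geometric models with $U\asymp1+x$, and for the zeta model with $U\asymp\log(1+x)$.

To describe neighborhoods of $g$, fix a known positive *reference* $h_\theta(x)$ such that

$$|\log h_\theta-\log h_{\theta'}|\le U|\theta-\theta'|\quad\text{near }\theta_0,\qquad h:=h_{\theta_0}\asymp g .$$

If $g/f$ is bounded away from zero and infinity, one takes $h_\theta=f_\theta$, which uses only the model. The choice $h_\theta\equiv g$ is always allowed, and defines the local problem at an arbitrarily misspecified $g$.

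A *band* is a compact interval $I\subset(0,\infty)$ of positive length that contains all values of $g/h$. We write $I\Subset I'$ when $I$ lies in the interior of $I'$. Put

$$\kappa_{\theta,x}(r)=f_\theta^{1+\alpha}(x)\,\kappa\{rh_\theta(x)/f_\theta(x)\},$$

so that $\Psi(\theta,\nu)=\sum u_\theta\,\kappa_{\theta,x}(\nu/h_\theta)$. Let $M_\theta$ and $G_\theta$ be $M$ and $G$ with $(h_\theta,f_\theta)$ in place of $(g,f)$.

**Lemma 1** *Assume (C1) and (C2). For a sufficiently small closed ball $\omega$ about $\theta_0$, the function $H=e^{\eta U/2}\sup_{\theta\in\omega}G_\theta$ satisfies $\sum He^{\eta U}<\infty$. For every band $I$ and all $\theta,\theta'\in\omega$ the following hold.*

*(i) If $\nu(x)/h_{\theta'}(x)\in I$, then $\nu(1+|\psi|^2)$, $h_\theta(1+M_\theta^2)U^2$, the $x$th term of $\Psi(\theta,\nu)$ and the gradient of that term are all $\lesssim H(x)$ in norm.*

*(ii) $E_{j-1}(\kappa_{\theta,x};I)\lesssim h_\theta M_\theta q^j$ for all $j\ge1$, where $q=q(I)<1$.*

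*Proof* Let $\omega$ have radius $r_0$. The logarithms of $f_\theta/f$, $h_\theta/g$, $\nu/g$ and $M_\theta/M$ are bounded in absolute value by $C+C'r_0U$, where $C'$ depends only on $\alpha,L_1,L_2$. Integrating $\kappa'$ gives, after enlarging $C'$,

$$f^{1+\alpha}|\kappa(\nu/f_\theta)-\kappa(g/f)|\lesssim gMe^{C'r_0U}.$$

So for small $r_0$, both $G_\theta$ and the quantities in (i) are $\lesssim Ge^{\eta U/2}$. The same estimates with $r_0=0$ give $G_{\theta_0}\asymp G$. Hence $Ge^{\eta U/2}\lesssim H\lesssim Ge^{\eta U}$, which proves the summability and (i).

For (ii), note that $|\kappa_{\theta,x}'|\lesssim h_\theta M_\theta$ inside a fixed ellipse lying in the sector. Subtract a constant from $\kappa_{\theta,x}$ and apply (P1). □

For a band $I$ and $m,s>0$, define

$$\phi^I_{\theta,x}(m,s)=\sup_{j\ge2}\ \min\Big\{z_j,\ z_j^2\Big(\frac{j}{mh_\theta(x)}\Big)^{j}\Big\},\qquad z_j=\frac{U(x)E_{j-1}(\kappa_{\theta,x};I)}{s}. \tag{2}$$

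The two entries measure, at accuracy $s$, the bias from ignoring degree $j$ in cell $x$ and the variance from estimating it. The *tail index* is

$$\Omega_I(m)=\inf\{s>0:\Phi_I(m,s)\le1\},\qquad \Phi_I(m,s)=\sum_x\phi^I_{\theta_0,x}(m,s).$$

By Lemma 1, $\Phi_I$ is finite. For $a\ge1$,

$$a^{-2}\Phi_I(m,s)\le\Phi_I(m,as)\le a^{-1}\Phi_I(m,s),$$

so $\Phi_I$ is continuous in $s$. The index $\Omega_I(m)$ is nonincreasing in $m$, and it tends to zero by dominated convergence. The condition that replaces (1) is

$$\sqrt n\,\Omega_I(n)\to0,\qquad\text{or equivalently}\qquad\Phi_I(n,n^{-1/2})\to0. \tag{3}$$

By monotonicity, (3) is unchanged if $\Omega_I(n)$ is replaced by $\Omega_I(cn)$ for any fixed $c>0$.

### 3.2 Estimating equation

Fix bands $I_-\Subset I_*\Subset I$. The estimator has three positive tuning constants, chosen in this order: a small $c_0$, a large $\Lambda$ and a small $\varepsilon_0$. The Appendix gives the requirements on them.

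For $l=0,\dots,n$ put $\varepsilon_l=2^{-l}\varepsilon_0$, and choose a finite set

$$\chi_l\subset\{x:U(x)\le\varepsilon_l^{-1/2}\}\qquad\text{with}\qquad\sum_{x\notin\chi_l}H(x)\le\varepsilon_l .$$

This is possible for small $\varepsilon_0$ because $\sum He^{\eta U}<\infty$. Let $\Psi_l$ be the sum $\Psi$ restricted to $\chi_l$. For $\theta\in\omega$ we estimate it as follows, using (2) with the band $I_*$ and $m=c_0n$.

1. Let $s$ be the smallest number, not less than $1/n$, for which $\sum_{x\in\chi_l}\phi^{I_*}_{\theta,x}(m,s)\le1$.
2. Let $k_x$ be the smallest $k\in\{1,\dots,n-1\}$ with $z_{k+1}\{(k+1)/(mh_\theta(x))\}^{k+1}\ge1$. If there is none, put $k_x=n$.
3. Take the best approximating polynomial of degree at most $k_x$ to $\kappa_{\theta,x}$ on $I_*$. Replace each power $r^i$ by $(n_x)_i/\{(n)_ih_\theta^i(x)\}$, where $(\cdot)_i$ is the falling factorial, and call the result $\widehat P_x$.
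4. Put $\widehat\Psi_l(\theta)=\sum_{x\in\chi_l}u_\theta(x)\widehat P_x$.

These functions can be discontinuous in $\theta$. We therefore solve the equation on successively finer grids, adapting Le Cam's discretization device and Lepski's multiscale comparisons. Let $[\theta]_l$ be the nearest point to $\theta$ in a fixed cubic grid of mesh $\varepsilon_l/\sqrt p$. Say that $\theta$ *passes level $l$* if $[\theta]_l\in\omega$ and

$$|\widehat\Psi_l([\theta]_l)|\le\Lambda\varepsilon_l .$$

Let $\bar\theta_n$ be a starting value with $P(|\bar\theta_n-\theta_0|\le\varepsilon_0/2)\to1$ under the distributions considered. It may be a consistent estimator or a fixed point sufficiently near $\theta_0$. The *corrected estimator* $\tilde\theta_n$ is a point of the ball $\{|\theta-\bar\theta_n|\le\varepsilon_0\}$ that passes the longest initial run of levels $0,1,\dots$, with ties broken measurably. Like the consistent root in Maji et al. (2019), it is a local solution.

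## 4 Asymptotic properties under discrete models

No impossibility statement can hold at a single distribution, since an estimator may simply guess $\theta_0$. We therefore allow the distribution to vary slightly with $n$.

Given a band $I$ and $s_n\to0$, an *$(I,s_n)$-sequence* is a sequence of densities $g_n$ and parameters $\theta_n$ such that

$$g_n\to g\text{ pointwise},\qquad\Psi(\theta_n,g_n)=0,\qquad\theta_n-\theta_0=O(s_n),\qquad g_n/h_{\theta_n}\in I\text{ on }\chi .$$

Along such a sequence, the sample of size $n$ is drawn from $g_n$. The constant sequence $(g,\theta_0)$ is always included. By Lemma 1, $\Psi(\cdot,g_n)\to\Psi(\cdot,g)$ in $C^1(\omega)$. So under (C3), $\theta_n$ is eventually the unique best-fitting parameter for $g_n$ within a fixed neighborhood of $\theta_0$. The property of interest, for an estimator $T_n$, is

$$\sqrt n\,(T_n-\theta_n)\xrightarrow{\ \mathcal D\ }N_p(0,J^{-1}VJ^{-1}). \tag{4}$$

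**Theorem 2** *Assume (C1)–(C3), and let $I_-\Subset I$ be bands. The tuning constants and $c>0$ can be chosen so that the following hold.*

*(a) With $s_n=n^{-1/2}+\Omega_I(cn)$, we have $\tilde\theta_n-\theta_n=O_P(s_n)$ along every $(I_-,s_n)$-sequence.*

*(b) If (3) holds, then along every $(I_-,n^{-1/2})$-sequence*

$$\sqrt n\,(\tilde\theta_n-\theta_n)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{\psi(X_i)-E_{g_n}\psi\}+o_P(1),$$

*and $\tilde\theta_n$ satisfies (4).*

**Theorem 3** *Assume (C1)–(C4), and let $I\Subset I_+$ be bands. There is $C_0>0$ for which the following hold.*

*(a) With $s_n=n^{-1/2}+\Omega_I(C_0n)$, no estimator satisfies $T_n-\theta_n=o_P(s_n)$ along every $(I_+,s_n)$-sequence. This remains true if $n$ is restricted to any infinite set.*

*(b) If (3) fails, no estimator satisfies (4) along every $(I_+,n^{-1/2})$-sequence.*

Together these give the following characterization.

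**Corollary 4** *Under (C1)–(C4), the following statements are equivalent.*

*(i) Condition (3) holds for every band.*

*(ii) For every band $I$, some estimator satisfies (4) along every $(I,n^{-1/2})$-sequence.*

*(iii) For every band $I$, a suitably tuned corrected estimator does so.*

The next result relates (3) to the classical condition.

**Proposition 5** *Under (C1) and (C2), if $\sum g^{1/2}MU<\infty$, then (3) holds for every band. In particular, (1) at $\theta_0$ implies (3) whenever (C4) holds and either $g\asymp f$ or $L_1=L_2=0$.*

*Proof* Put $a_x=g^{1/2}MU$ and $t=nh(x)$. At $s=n^{-1/2}$, Lemma 1 gives $z_j\lesssim a_x\sqrt t\,q^j$. In (2), use the first entry when $j>t$. When $j\le t$, bound the second entry by $z_j^2(j/t)^2$. This gives

$$\phi^I_{\theta_0,x}(n,n^{-1/2})\lesssim a_x\sqrt t\,q^t+a_x^2\min(1,1/t),$$

and dominated convergence yields (3). In the two special cases, $M\asymp f^\alpha$. □

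**Remark 1** The corrected estimator has the same influence function, $J^{-1}(\psi-E_g\psi)$, as the MCDE. The correction therefore changes neither the estimand nor the first-order variance.

**Remark 2** Theorem 3(b) includes the boundary case in which $\sqrt n\,\Omega_I(n)$ stays bounded without tending to zero. A lower bound on the rate alone would not settle that case.

## 5 Examples

### 5.1 Power tails

Let $\chi=\{1,2,\dots\}$ and $h_\theta=f_\theta$, and suppose that

$$g(x)\asymp f(x)\asymp x^{-1/\rho},\qquad U(x)\asymp\{\log(1+x)\}^{\upsilon},\qquad 0<\rho<1,\quad 0\le\upsilon\le1. \tag{5}$$

Put $\beta=1+\alpha-\rho$. Under (C4), condition (1) holds at $\theta_0$ exactly when $\rho<1/2+\alpha$. If $\kappa$ is affine, then $\Omega_I=0$. The remaining cases are as follows.

**Theorem 6** *Assume (C1), (C2) and (5), and let $I$ be any band.*

*(a) If $\kappa$ is a polynomial of degree $k\ge2$, then*

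$$n^{-1/2}+\Omega_I(n)\asymp n^{-1/2}+n^{-k\beta/(k-\rho)}(\log n)^\upsilon,$$

*and (3) holds if and only if $\rho<k(1+2\alpha)/(2k-1)$.*

*(b) If $\kappa$ is not a polynomial, then (3) holds if and only if $\rho\le1/2+\alpha$. For $\rho>1/2+\alpha$ we have $\Omega_I(n)=n^{-\beta+o(1)}$. If in addition $E_j(\kappa;I)^{1/j}\to q_0\in(0,1)$, then for such $\rho$*

$$\Omega_I(n)=n^{-\beta}\exp\Big\{-(2+o(1))\sqrt{\beta\rho\log(1/q_0)\log n}\Big\}.$$

For Pearson's chi-square ($\alpha=0$, $k=2$), the admissible range grows from $\rho<1/2$ to $\rho<2/3$. The exponent $2/3$ also governs the identity testing problem of Valiant and Valiant (2017). For quadratic $\kappa$ and $\alpha\ge1/4$, every power tail is admissible.

For the Hellinger distance and $I=[a,b]$, Bernstein's asymptotics for power functions give $q_0=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$; see Timan (1963).

### 5.2 The zeta model

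The following result shows that the correction is needed.

**Proposition 7** *Let $f_\theta(x)=x^{-\theta}/\zeta(\theta)$ and $g=f_{\theta_0}$, with $\rho=1/\theta_0\ge1/2+\alpha$. Suppose that $\kappa$ is continuous, increasing and strictly concave on $[0,\infty)$. Then there is $c>0$ such that every consistent sequence $\hat\theta_n$ of roots of $\Psi(\theta,d_n)=0$ satisfies*

$$P\big(|\hat\theta_n-\theta_0|\ge c\,n^{-\beta}\log n\big)\to1 .$$

This covers the S-divergences with $0<A<1$. Consider the Hellinger distance at Lotka's law, $\theta_0=2$. The uncorrected estimator has $\sqrt n\,|\hat\theta_n-\theta_0|\to\infty$ in probability. By Theorems 2 and 6, the corrected estimator satisfies (4), with variance equal to the inverse Fisher information. For $1<\theta_0<2$, the corrected estimator gains a factor larger than every power of $\log n$.

## 6 Conclusion

Under (C1)–(C4), condition (3) decides whether the classical limit law of minimum C-divergence estimation can be attained locally uniformly. For power tails, a polynomial generator permits a wider range of tail exponents than square-root summability. Other analytic generators gain exactly the boundary exponent, and no estimator can go further.

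Our hypotheses do not contain those of Maji et al. (2019) in every respect. We remove their summability condition and need only two derivatives of the model. On the other hand, we require an exponential moment for the score, and analyticity excludes their combined disparities. The corrected estimator also needs a reference and a band. We have not studied its finite-sample behavior or data-driven tuning.

## Appendix: Proofs

### A.1 The corrected estimating function

Let $b=\max I_*$ and $q=q(I_*)$. Let $\varrho$ be given by (P2) on $I_*$ with $a=q^{-1/2}$. Choose $c_0\le\varrho^2q^{3/2}/(2b)$.

**Lemma 8** *Let the sample have density $\nu$ and let $\theta\in\omega$. Suppose that $r_x=\nu(x)/h_\theta(x)\in I_*$ for all $x\in\chi_l$. With $s$ as in Sect. 3.2,*

$$\widehat\Psi_l(\theta)=\Psi_l(\theta,\nu)+\sum_{x\in\chi_l}\tilde\psi(x)\{d_n(x)-\nu(x)\}+R,\qquad E|R|^2\lesssim s^2+o(1/n).$$

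*Here $\tilde\psi$ is nonrandom and $\nu|\tilde\psi|^2\lesssim H$. For each fixed $x$, $\tilde\psi-\kappa'(\nu/f_\theta)f_\theta^\alpha u_\theta\to0$ as $n\to\infty$. These statements are uniform in $l$, $\theta$ and $\nu$.*

*Proof* For a given cell, let $P_j$ be the best approximant of degree at most $j$ to $\kappa_{\theta,x}$ on $I_*$, and let $E_j$ be its error. Write $\phi_x=\phi^{I_*}_{\theta,x}(m,s)$, so that $\sum_{\chi_l}\phi_x\le1$. The polynomial $Q_j=P_j-P_{j-1}$ is bounded by $2E_{j-1}$ on $I_*$. By (P2),

$$|Q_j^{(i)}(r)|/i!\le2E_{j-1}q^{-j/2}\varrho^{-i},\qquad r\in I_* . \tag{6}$$

Let $W_{x,i}$ be the U-statistic with kernel $\prod_{a=1}^i(1\{X_a=x\}-\nu(x))$, and let $W_{x,0}=1$. Then

$$\widehat P_x=\sum_{i=0}^{k_x}\frac{P_{k_x}^{(i)}(r_x)}{i!\,h_\theta^i}\,W_{x,i}. \tag{7}$$

Indeed, both sides are functions of $n_x$ with expectation $P_{k_x}(y/h_\theta)$ under every binomial success probability $y$. Completeness of the binomial family gives (7).

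*The term $i=0$.* If $k_x<n$, the minimum in (2) at $j=k_x+1$ is its first entry, so $UE_{k_x}\le s\phi_x$. If $k_x=n$, then $UE_{k_x}\lesssim Hq^n$. The total bias is therefore at most $s+O(q^n)\lesssim s$.

*The term $i=1$.* This is the linear term, with $\tilde\psi=u_\theta P_{k_x}'(r_x)/h_\theta$. By (6) and Lemma 1(ii),

$$|P_k'|\lesssim h_\theta M_\theta,\qquad|P_k'-\kappa_{\theta,x}'|\lesssim h_\theta M_\theta q^{k/2}\qquad\text{on }I_* .$$

The first bound gives $\nu|\tilde\psi|^2\lesssim H$. For fixed $x$ and $j\ge2$, we have $z_j\{j/(mh_\theta)\}^j=O(1/n)$ because $s\ge1/n$. Hence $k_x\to\infty$ uniformly, and the second bound gives the stated convergence.

*The terms $i\ge2$.* After multiplying (7) by $u_\theta$ and summing over $x$, these are mutually orthogonal degenerate U-statistics. The kernel of order $i$ is the orthogonal projection of $\sum_xa_{x,i}\prod_{a\le i}1\{X_a=x\}$ onto the degenerate kernels, where $a_{x,i}=u_\theta P_{k_x}^{(i)}(r_x)/(i!\,h_\theta^i)$. Its squared norm is therefore at most $\sum_x|a_{x,i}|^2\nu(x)^i$.

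The second moment of this U-statistic is the squared norm divided by $\binom ni$, and $\binom ni\ge(n/i)^i$. Write $P_{k_x}^{(i)}=\sum_{j=i}^{k_x}Q_j^{(i)}$, and apply (6) and the Cauchy–Schwarz inequality with weights $q^{j/2}$. The total second moment is then

$$\lesssim\sum_{x\in\chi_l}\sum_{j=2}^{k_x}U^2E_{j-1}^2\,q^{-3j/2}\sum_{i=2}^jy_{x,j}^{\,i},\qquad y_{x,j}=\frac{jb}{\varrho^2nh_\theta(x)} .$$

If $y_{x,j}\le1$, the inner sum is at most $jy_{x,j}^2\lesssim j^3(nh_\theta)^{-1}\min\{1,(nh_\theta)^{-1}\}$. By Lemma 1, these pairs contribute

$$\lesssim\frac1n\sum_xH(x)\min\Big\{1,\frac1{n\inf_\omega h_\theta(x)}\Big\}=o(1/n).$$

If $y_{x,j}>1$, the inner sum is at most $jy_{x,j}^j$. Since $j\le k_x$, the minimum in (2) is its second entry, so $U^2E_{j-1}^2\{j/(mh_\theta)\}^j\le s^2\phi_x$. By the choice of $c_0$, these pairs contribute $\lesssim s^2\sum_x\phi_x\sum_jj2^{-j}\lesssim s^2$. □

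### A.2 Proof of Theorem 2

*Choice of constants.* Put $c=c_0/2$, and let $2\gamma$ be the smallest eigenvalue of $J$. By Lemma 1, we can choose $\Lambda$, independently of $\varepsilon_0$ and of the sequence, so that

$$|\Psi_l([\theta]_l,g_n)-\Psi(\theta,g_n)|\le\Lambda\varepsilon_l/2\qquad\text{whenever }\theta,[\theta]_l,\theta_n\in\omega . \tag{8}$$

Put $B=\max(2,2\Lambda/\gamma)$.

Call $v$ *close at level $l$* if it lies within $\iota\varepsilon_l^{1/2}$ of both $\theta_0$ and $\theta_n$. For such $v$, the ratios $f_v/f$, $h_v/h$ and $h_v/h_{\theta_n}$ lie in $[e^{-\iota},e^\iota]$ on $\chi_l$. Fix $\iota>0$ so small that this implies, on $\chi_l$,

$$g_n/h_v\in I_*,\qquad h_v\ge h/2,\qquad E_j(\kappa_{v,x};I_*)\le2E_j(\kappa_{\theta_0,x};I).$$

The last inequality holds because $\kappa_{v,x}$ is obtained from $\kappa_{\theta_0,x}$ by rescaling its argument and its value by factors near 1. Consequently Lemma 8 applies at every close point, with $s\le1/n+2\Omega_I(cn)$, and

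$$E|\widehat\Psi_l(v)-\Psi_l(v,g_n)|^2\lesssim s_n^2 . \tag{9}$$

Now take $\varepsilon_0$ so small that $(2B+2)\varepsilon_0^{1/2}\le\iota$, all close points lie in $\omega$, and $\|\nabla\Psi(\theta,g)+J\|\le\gamma/2$ for $|\theta-\theta_0|\le2\varepsilon_0$. For large $n$ and all $\theta,\theta'$ in this ball,

$$|\Psi(\theta,g_n)-\Psi(\theta',g_n)|\ge\gamma|\theta-\theta'| . \tag{10}$$

We work on the event $|\bar\theta_n-\theta_0|\le\varepsilon_0/2$.

*A deterministic implication.* Let $\theta^*$ lie in the search ball and let $l^*\le n$. Suppose that

$$|\widehat\Psi_l(v)-\Psi_l(v,g_n)+\Psi(\theta^*,g_n)|\le\Lambda\varepsilon_l/2 \tag{11}$$

for all $l\le l^*$ and all level-$l$ grid points $v$ within $(2B+1)\varepsilon_l$ of $\theta^*$. We claim that

$$|\tilde\theta_n-\theta^*|\le B\varepsilon_{l^*}. \tag{12}$$

By (8) and (11), $\theta^*$ passes levels $0,\dots,l^*$, and hence so does $\tilde\theta_n$. Suppose that $|\tilde\theta_n-\theta^*|\le2B\varepsilon_l$ for some $l\le l^*$, as is true for $l=0$. Then (11) applies at $v=[\tilde\theta_n]_l$. Together with (8) and the passing condition, it gives

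$$|\Psi(\tilde\theta_n,g_n)-\Psi(\theta^*,g_n)|\le2\Lambda\varepsilon_l .$$

By (10), $|\tilde\theta_n-\theta^*|\le B\varepsilon_l=2B\varepsilon_{l+1}$. Induction proves (12).

*Part (a).* At each level, a bounded number of grid points lie within $(2B+2)\varepsilon_l$ of both $\theta_0$ and $\theta_n$, and these points are close. Apply (9) and Chebyshev's inequality, and sum the resulting geometric series. With probability at least $1-O(z^{-2})$,

$$|\widehat\Psi_l(v)-\Psi_l(v,g_n)|\le\Lambda\varepsilon_l/4\quad\text{at all these points, for all }l\text{ with }\varepsilon_l\ge zs_n . \tag{13}$$

Take $z$ so large that $|\theta_n-\theta_0|\le zs_n$. Let $\theta^*=\theta_n$, and let $l^*$ be the last level with $\varepsilon_l\ge zs_n$. Then (13) implies (11), so $|\tilde\theta_n-\theta_n|\le2Bzs_n$. This proves (a).

*Part (b).* Now $s_n\sim n^{-1/2}$. Put $Z_n=\sum\psi\,(d_n-g_n)$. Since $g_n\to g$ and $g_n|\psi|^2\lesssim H$, Lindeberg's theorem gives $\sqrt nZ_n\to N_p(0,V)$ in distribution. Let $\theta^*=\theta_n+J^{-1}Z_n$. By the $C^1$ convergence of $\Psi(\cdot,g_n)$,

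$$\Psi(\theta^*,g_n)=-Z_n+o_P(n^{-1/2}).$$

Fix $0<\delta<z$, and let $l^*$ be the last level with $\varepsilon_l\ge\delta n^{-1/2}$. Consider the event on which $|\theta^*-\theta_0|$, $|\theta^*-\theta_n|$ and $4|\Psi(\theta^*,g_n)|/\Lambda$ are all at most $zn^{-1/2}$. Its probability is eventually as near to one as we wish, if $z$ is large. On this event, (13) gives (11) at the levels with $\varepsilon_l\ge zn^{-1/2}$.

A bounded number of levels remain. On the same event, their relevant grid points belong to a nonrandom set of bounded size within $O(n^{-1/2})$ of $\theta_0$. These points are close for large $n$, because $\varepsilon_l^{1/2}\asymp n^{-1/4}$.

At these points, (3) and Lemma 8 give $R=o_P(n^{-1/2})$. Each fixed $x$ eventually belongs to $\chi_l$, so dominated convergence gives $\sum g_n|\tilde\psi1_{\chi_l}-\psi|^2\to0$. Hence

$$\widehat\Psi_l(v)-\Psi_l(v,g_n)=Z_n+o_P(n^{-1/2}),$$

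and (11) fails at the remaining levels with probability tending to zero. Using (12) and letting $z\to\infty$, we obtain $P(|\tilde\theta_n-\theta^*|>2B\delta n^{-1/2})\to0$. Since $\delta$ is arbitrary, (b) follows. □

### A.3 Two mixtures

Write $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity. It is multiplicative over products and does not decrease under Markov kernels. It is uniformly continuous in total variation and upper semicontinuous under weak convergence.

**Lemma 9** *Assume (C1)–(C4), and let $I\Subset I_+$ be bands. There are $C_0,c_1>0$ with the following property. Suppose that $n^{-1/2}\lesssim s_n\le\Omega_I(C_0n)$ along a subsequence. Then there are a further subsequence and a coordinate vector $\mathbf e$ as follows.*

*For every $\tau\in[0,1]$ and every finitely supported $\ell$ with $\sum g\ell=0$ and $\sum g\ell^2=1$, there are nonrandom $\theta_n^-=\theta_0$ and $\theta_n^+$, and random densities $g_n^\pm$, such that:*

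*(i) for either sign, every choice of realizations of $(g_n^\pm,\theta_n^\pm)$ is an $(I_+,s_n)$-sequence;*

*(ii) $\mathbf e^T(\theta_n^+-\theta_0)\ge c_1\tau s_n+n^{-1/2}\mathbf e^TJ^{-1}\sum g\ell\psi-o(s_n)$;*

*(iii) the mixture laws $\mathbb P_n^\pm$ of the sample satisfy $\liminf\mathcal A(\mathbb P_n^+,\mathbb P_n^-)\ge(1-\tau^2/4)e^{-1/8}$.*

*For $\tau=0$, the conclusions hold with $s_n=n^{-1/2}$ and any $\mathbf e$, with no condition on $\Omega_I$.*

*Proof* Let $b=\max I$, $q=q(I)$ and $C_0=\max\{2eb,\,1/\log(1/q)\}$. Put $t_x=C_0nh(x)$ and $v_x=g(1+M^2)U^2$. When $\tau=0$, omit Steps 1 and 2 and take $S=\emptyset$ and $\Delta_n=0$.

*Step 1: selection of cells.* By continuity, $\Phi_I(C_0n,s_n)\ge1$. Consider a cell with $h(x)>(\log n)/n$, and apply Lemma 1(ii). For $j\le t_x$, the second entry in (2) is at most $z_j^2(j/t_x)^2\lesssim v_x/(ns_n^2\log n)$. For $j>t_x$, the first entry is $\lesssim v_x/(ns_n)$. So these cells contribute $o(1)$ in total.

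Hence there are a finite set $S\subset\{h\le(\log n)/n\}$ and degrees $j_x\ge2$ such that

$$\Sigma:=\sum_{x\in S}\phi_x\ge\tfrac12,\qquad\phi_x=\min\{z_x,\,z_x^2(j_x/t_x)^{j_x}\}>0 .$$

Here $z_x=U(x)E_x/s_n$ and $E_x=E_{j_x-1}(\kappa_{\theta_0,x};I)$. The set $S$ eventually avoids any given finite set, and $\log(1/g)\gtrsim\log n$ on $S$. By (C4),

$$s_n\le2\sum_SUE_x\lesssim\sum_Sv_x=o(1/\log n),\qquad\sum_Sh(x)v_x=o(1/n). \tag{14}$$

Put $w_x=\tau\phi_x/(2\Sigma z_x)\in[0,1]$. Since $\phi_x^2(t_x/j_x)^{j_x}\le z_x^2\phi_x$, we have

$$\sum_Sw_xUE_x=\tau s_n/2,\qquad\sum_Sw_x^2(t_x/j_x)^{j_x}\le\tau^2/2 . \tag{15}$$

By (C4), $|J^{-1}u|\gtrsim U$ on $S$. So along a further subsequence, one coordinate vector $\mathbf e$ satisfies

$$\sum_Sw_xE_x|\mathbf e^TJ^{-1}u(x)|\ge c_1\tau s_n .$$

Neither $\mathbf e$ nor $c_1$ depends on $\tau$.

*Step 2: priors.* For $x\in S$, take $\mu^\pm$ from (P3) with $F=\kappa_{\theta_0,x}$ and $j=j_x$. Interchange them if $\mathbf e^TJ^{-1}u(x)<0$. With $\delta_b$ the point mass at $b$, put

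$$\pi_x^\pm=\tfrac12\delta_b+\tfrac14(1\pm w_x)\mu^++\tfrac14(1\mp w_x)\mu^- .$$

These two priors have the same mean. The vector $\Delta_n=\sum_Su(x)\int\kappa_{\theta_0,x}\,d(\pi_x^+-\pi_x^-)$ satisfies

$$|\Delta_n|\le s_n,\qquad\mathbf e^TJ^{-1}\Delta_n\ge c_1\tau s_n .$$

Let $n'=n+n^{2/3}$. Let $p_r$ be the Poisson law with mean $n'h(x)r$, and let $p_x^\pm=\int p_r\,d\pi_x^\pm(r)$. We claim that

$$\sum_k\Big(\sqrt{p_x^+(k)}-\sqrt{p_x^-(k)}\Big)^2\le w_x^2(t_x/j_x)^{j_x}. \tag{16}$$

Write $j=j_x$ and $y=n'h(x)b$, so that $ey\le t_x$. Comparing the three mixing weights bounds the left side by $1-\sqrt{1-w_x^2}\le w_x^2$. This proves (16) when $y>j$.

When $y\le j$, use $p_x^\pm\ge p_b/2$ and the identity

$$\sum_k\frac{p_r(k)p_{r'}(k)}{p_b(k)}=\exp\{y(1-r/b)(1-r'/b)\}.$$

As the moments of $\mu^\pm$ agree below order $j$, the left side of (16) is at most

$$\frac{w_x^2}8\sum_{i\ge j}\frac{y^i}{i!}\Big\{\int(1-r/b)^i\,d(\mu^+-\mu^-)\Big\}^2\le w_x^2\sum_{i\ge j}\frac{y^i}{i!}\le w_x^2\Big(\frac{ey}j\Big)^j .$$

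This completes the proof of (16).

*Step 3: the two parameters.* Since $V$ is nonsingular, there is a fixed finite set $A$, containing the support of $\ell$, on which the vectors $(1,\psi(x))$ span $\mathbb R^{p+1}$. These vectors are the partial derivatives, at $(\theta_0,g|_A)$, of the map

$$y\mapsto\Big(\sum_Ay_x,\ \sum_A\kappa(y_x/f_\theta)f_\theta^{1+\alpha}u_\theta\Big).$$

The implicit function theorem gives the following *adjustment property*. For $(\theta,y)$ near $(\theta_0,g|_A)$, any small change $\xi$ in the value of this map can be produced by a change of size $O(|\xi|)$ in $y$, depending continuously on $(\theta,y,\xi)$.

Define random vectors $\nu^\pm$ as follows. On $A$ they equal nonrandom vectors $y^\pm$. On $S$ they equal $h(x)R_x$, with independent $R_x\sim\pi_x^\pm$. Elsewhere they equal $g$. Since $\sum_SH\to0$, the adjustment property gives $y^-\to g|_A$ with

$$E\sum\nu^-=1,\qquad E\Psi(\theta_0,\nu^-)=0 .$$

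Put $y^+=y^-+n^{-1/2}g\ell$. Then $E\sum\nu^+=1$ and

$$E\Psi(\theta_0,\nu^+)=\Delta_n+n^{-1/2}\sum g\ell\psi+o(n^{-1/2}).$$

By Lemma 1, $E\Psi(\cdot,\nu^+)\to\Psi(\cdot,g)$ in $C^1(\omega)$. So $\theta\mapsto\theta+J^{-1}E\Psi(\theta,\nu^+)$ is eventually a contraction of a small ball about $\theta_0$. Its fixed point $\theta_n^+$ satisfies $E\Psi(\theta_n^+,\nu^+)=0$ and

$$\theta_n^+-\theta_0=J^{-1}\Big(\Delta_n+n^{-1/2}\sum g\ell\psi\Big)+o(s_n).$$

This proves (ii), and shows that $\theta_n^+-\theta_0=O(s_n)$.

*Step 4: exact constraints.* Let $D=\{U>(2/\eta)\log n\}$, so that $\sum_DH=O(n^{-2})$. By (14), $f_{\theta_n^\pm}/f\to1$ and $h_{\theta_n^\pm}/h\to1$ uniformly outside $D$.

The two defects $\sum\nu^\pm-1$ and $\Psi(\theta_n^\pm,\nu^\pm)$ have mean zero. They are sums of independent terms, random only for $x\in S$. The range of such a term has diameter $\lesssim h(1+MU)$ outside $D$, and $\lesssim H$ on $D$. By (14), both defects have second moment $o(1/n)$.

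On $D$, replace $\nu^\pm$ by $gh_{\theta_n^\pm}/h$. This changes the defects by $O(n^{-2})$. There is then $a_n\to0$ such that both defects are at most $a_nn^{-1/2}$ on an event of probability tending to one. On that event, remove them by the adjustment property, and call the result $g_n^\pm$. Off that event, let $g_n^\pm$ be one fixed realization obtained in this way.

Each $g_n^\pm$ is a density with $\Psi(\theta_n^\pm,g_n^\pm)=0$. For large $n$ it satisfies $g_n^\pm/h_{\theta_n^\pm}\in I_+$. It converges pointwise to $g$, uniformly over realizations. This proves (i). Also, uniformly on the event above,

$$n\sum\big(\sqrt{g_n^\pm}-\sqrt{\nu^\pm}\big)^2\to0 . \tag{17}$$

*Step 5: affinity.* Given $\nu^\pm$, draw independent Poisson counts with means $n'\nu^\pm(x)$. The two unconditional laws are product measures. The cells in $A$ contribute to their affinity the factor

$$\exp\Big\{-\frac{n'}2\sum_A\big(\sqrt{y_x^+}-\sqrt{y_x^-}\big)^2\Big\}\to e^{-1/8}.$$

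By (15) and (16), the cells in $S$ contribute at least $1-\tau^2/4$. All other cells contribute 1.

By (17), replacing $\nu^\pm$ by $g_n^\pm$ changes each law by $o(1)$ in total variation. Finally, arrange the Poisson observations in random order and keep the first $n$. There are at least $n$ of them with probability tending to one, and in that case they have law $\mathbb P_n^\pm$. This proves (iii). □

### A.4 Proof of Theorem 3

Sequences defined along a subsequence are completed with $(g,\theta_0)$. A convergence of probabilities that holds along every $(I_+,s_n)$-sequence holds uniformly over the realizations in Lemma 9, since otherwise we could select a violating realization for infinitely many $n$. It therefore holds under $\mathbb P_n^\pm$.

Put $\sigma^2=\mathbf e^TJ^{-1}VJ^{-1}\mathbf e>0$. Finitely supported mean-zero functions are dense in the mean-zero subspace of $L^2(g)$. So $\ell$ can be chosen to make $\mathbf e^TJ^{-1}\sum g\ell\psi$ arbitrarily close to $\sigma$.

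*(a)* Pass to a subsequence on which $\sqrt n\,\Omega_I(C_0n)$ either tends to zero or is bounded away from zero. In the first case, apply Lemma 9 with $\tau=0$. In the second, apply it with $\tau=1$ and the rate $\Omega_I(C_0n)$.

In both cases $|\theta_n^+-\theta_0|\gtrsim n^{-1/2}+\Omega_I(C_0n)$. An estimator with error of smaller order would give a test between $\mathbb P_n^+$ and $\mathbb P_n^-$ with vanishing error probabilities. This contradicts Lemma 9(iii).

*(b)* If (3) fails, then $c_2n^{-1/2}\le\Omega_I(C_0n)$ along a subsequence, for some $c_2>0$. Apply Lemma 9 with $s_n=c_2n^{-1/2}$ and $\tau>0$. Choose $\ell$ with $\mathbf e^TJ^{-1}\sum g\ell\psi\ge\sigma(1-\tau^2)$. Along a further subsequence,

$$\sqrt n\,\mathbf e^T(\theta_n^+-\theta_0)\to d\ge c_1c_2\tau+\sigma(1-\tau^2).$$

Suppose that $T_n$ satisfies (4) along every $(I_+,n^{-1/2})$-sequence. Then $\sqrt n\,\mathbf e^T(T_n-\theta_0)$ converges in distribution to $N(0,\sigma^2)$ under $\mathbb P_n^-$, and to $N(d,\sigma^2)$ under $\mathbb P_n^+$. Monotonicity and upper semicontinuity of the affinity give

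$$(1-\tau^2/4)e^{-1/8}\le\exp\Big(-\frac{d^2}{8\sigma^2}\Big)\le e^{-1/8}\Big\{1-\frac{c_1c_2}{4\sigma}\tau+O(\tau^2)\Big\}.$$

This is false for small $\tau>0$. □

### A.5 Proof of Theorem 6

Here $E_j(\kappa_{\theta_0,x};I)=f^{1+\alpha}(x)E_j$, where $E_j=E_j(\kappa;I)\lesssim q^j$. Put $\mathcal L=(\log n)^\upsilon$ and $b_j=E_{j-1}n^{-j\beta/(j-\rho)}$. We first show that

$$\mathcal L\sup_{j\ge2}b_j\ \lesssim\ \Omega_I(n)\ \lesssim\ \mathcal L\sum_{j\ge2}j^{2\beta}b_j+o(n^{-1/2}). \tag{18}$$

For the lower bound, fix $j$ and let $y=n^{-j/(j-\rho)}\in[n^{-2},n^{-1}]$. For a small constant $c$, there are $\asymp y^{-\rho}$ cells with $cy\le f\le y$. On these cells, $\{j/(nf)\}^j\ge y^{-\rho}$ and $z_j\asymp y^\rho\xi$, where $\xi=\mathcal Lb_j/s$. Hence $\Phi_I(n,s)\gtrsim\min(\xi,\xi^2)$ uniformly in $j$, which gives the lower bound.

For the upper bound, replace the supremum in (2) by a sum. The terms with $j>n$ contribute $O(q^n/s)$. The pairs $(x,j)$ with $f\ge j/n$ contribute

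$$\lesssim\frac1{ns^2}\sum_xfU^2\min\{1,(nf)^{-1}\}=\frac{o(1)}{ns^2}.$$

For $2\le j\le n$, put $y_j=(j/n)^{j/(j-\rho)}\in[n^{-2},j/n]$ and $\xi_j=\mathcal LE_{j-1}y_j^\beta/s$. By the first entry in (2), the cells with $f\le y_j$ contribute $\lesssim\xi_j$.

Divide the remaining cells into blocks $2^iy_j<f\le2^{i+1}y_j$, where $i\ge0$ and $2^iy_j<j/n$. Since $\{j/(ny_j)\}^j=y_j^{-\rho}$, the second entry in (2) shows that block $i$ contributes

$$\lesssim\xi_j^2\,2^{i(2+2\alpha-\rho-j)}.$$

For $j>2+2\alpha-\rho$, these bounds sum to $O(\xi_j^2)$, uniformly in $j$. For each of the finitely many other $j$ there are $O(\log n)$ blocks. Each contributes $\lesssim s^{-2}\mathcal L^2n^{-(2+2\alpha-\rho)}$, and their total is $o(1)/(ns^2)$. Thus

$$\Phi_I(n,s)\lesssim\sum_{j=2}^n(\xi_j+\xi_j^2)+\frac{o(1)}{ns^2}+\frac{q^n}s .$$

As $E_{j-1}y_j^\beta\le j^{2\beta}b_j$, this proves (18).

In case (a), $b_j=0$ for $j>k$, and $b_k$ has the largest order. So (18) gives the stated rate. It also shows that (3) is equivalent to $k\beta/(k-\rho)>1/2$, that is, to $\rho<k(1+2\alpha)/(2k-1)$.

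In case (b), analyticity gives $E_j>0$ for all $j$. Letting $j$ be arbitrarily large in the lower bound gives $\Omega_I(n)\ge n^{-\beta-o(1)}$. Now suppose that $E_{j-1}\lesssim e^{-aj}$ for some $a>0$. Since $j\beta/(j-\rho)\ge\beta+\beta\rho/j$, the arithmetic–geometric mean inequality gives, for every $0<a'<a$,

$$\sum_jj^{2\beta}b_j\lesssim n^{-\beta}\exp\big(-2\sqrt{a'\beta\rho\log n}\big).$$

So (3) holds exactly when $\beta\ge1/2$, and $\Omega_I(n)=n^{-\beta+o(1)}$ when $\beta<1/2$.

If $E_j^{1/j}\to q_0$, any $a<\log(1/q_0)$ is allowed. The matching lower bound follows from (18) with $j$ the integer nearest to $\{\beta\rho\log n/\log(1/q_0)\}^{1/2}$. □

### A.6 Proof of Proposition 7

Concavity and monotonicity give $|\kappa(r)|\lesssim|r-1|$ and $0\le r\kappa'(r)\le\kappa(r)-\kappa(0)$. Hence, on a small interval $\omega$ about $\theta_0$,

$$\sup_\omega|\partial_\theta\Psi(\theta,d_n)|\lesssim\sum_x\big(\sup_\omega f_\theta+d_n\big)\log^2(1+x).$$

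By the law of large numbers, this is bounded by a constant with probability tending to one. It therefore suffices to show that $\Psi(\theta_0,d_n)\gtrsim n^{-\beta}\log n$ with probability tending to one.

Let $t=nf(x)$ and $Y\sim\mathrm{Bin}(n-1,f(x))$, and consider the increment $\kappa\{(Y+1)/t\}-\kappa(Y/t)$. If $t\le1$, it is at most $\kappa(1/t)-\kappa(0)\lesssim1/t$. If $t>1$, it is at most $\kappa'(1/4)/t$ when $Y\ge t/4$. It is at most $-\kappa(0)$ on the complementary event, which has probability $O(e^{-ct})$. So its second moment is always $O(t^{-2})$.

Compare $\Psi(\theta_0,d_n)$ with the same statistic after deleting one observation, keeping the divisor $n$. The inequality of Efron and Stein (1981) gives

$$\operatorname{Var}\Psi(\theta_0,d_n)\lesssim n\sum_xf\cdot f^{2+2\alpha}u^2\,(nf)^{-2}=O(1/n).$$

For the mean, note that $\kappa(r)-\kappa'(1)(r-1)\le0$, with strict inequality at $r=0$. Therefore

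$$E\kappa(d_n/f)\le\{\kappa(0)+\kappa'(1)\}(1-f)^n<0 .$$

The score $u(x)=-\log x-\zeta'(\theta_0)/\zeta(\theta_0)$ is negative outside a finite set. That set contributes $O(n^{-1/2})$ to $E\Psi(\theta_0,d_n)$, and every other cell contributes a nonnegative amount. There are $\asymp n^\rho$ cells with $1\le nf\le2$, and each contributes $\gtrsim n^{-1-\alpha}\log n$. Since $\beta\le1/2$, it follows that $E\Psi(\theta_0,d_n)\gtrsim n^{-\beta}\log n$. Chebyshev's inequality completes the proof. □

## References

Bu, Y., Zou, S., Liang, Y., Veeravalli, V. V. (2018). Estimation of KL divergence: Optimal minimax rate. *IEEE Transactions on Information Theory*, *64*, 2648–2674.

Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, *39*, 1012–1041.

Efron, B., Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, *9*, 586–596.

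Fukuchi, K., Sakuma, J. (2018). Minimax optimal additive functional estimation with discrete distribution. arXiv:1812.00001.

Ghosh, A. (2015). Asymptotic properties of minimum S-divergence estimator for discrete models. *Sankhya A*, *77*, 380–407.

Han, Y., Jiao, J., Weissman, T. (2016). Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.

Jiao, J., Venkat, K., Han, Y., Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, *61*, 2835–2885.

Kuchibhotla, A. K., Basu, A. (2017). On the asymptotics of minimum disparity estimation. *TEST*, *26*, 481–502.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, *113*, 221–253.

Lindsay, B. G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Annals of Statistics*, *22*, 1081–1114.

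Maji, A., Ghosh, A., Basu, A., Pardo, L. (2019). Robust statistical inference based on the C-divergence family. *Annals of the Institute of Statistical Mathematics*, *71*, 1289–1322.

Mesner, O. C. (2025). The harmonic entropy estimator: Minimax optimality and semiparametric efficiency for infinite alphabets. arXiv:2505.20153.

Ritov, Y., Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, *18*, 925–938.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, *3*, 1305–1321.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, *45*, 1951–1987.

Roy, S., Basu, S., Ghosh, A., Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

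Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. *Journal of the American Statistical Association*, *82*, 802–807.

Timan, A. F. (1963). *Theory of approximation of functions of a real variable*. Oxford: Pergamon Press.

Valiant, G., Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, *46*, 429–455.

Wu, Y., Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, *62*, 3702–3720.
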